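\documentclass[twoside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1 .-}\quad}

\begin{document}

\title{\Large\textbf{Waves, heat flow and time reversal}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of K.~D.~Phung's theorem on the approximate control of Dirichlet waves by iterated time reversal, including the observation estimate on which it rests. The domain is bounded and either convex or connected of class $C^2$, the control region is any non-empty open subset, and the time is large. The observation estimate comes from one multiplier identity and the second derivative test, applied to a weighted norm of the heat flow. The proof also reaches the endpoint exponent of the logarithmic rate and removes Phung's assumption that the iterates stay bounded in $H^2\times H^1_0$.
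\end{abstract}

\section{The wave equation and its low frequencies}

Let $\Omega\subset\mathbb{R}^n$, $n\geq1$, be a bounded open set which is convex, or connected and of class $C^2$. Let $\omega\subset\Omega$ be open and non-empty. We observe on $\omega_T=\omega\times(0,T)$ the solution of
\begin{equation}\label{wave}
\left\{
\begin{array}{rl}
\partial_t^2u-\Delta u=0 & \text{in }\Omega\times\mathbb{R},\\
u=0 & \text{on }\partial\Omega\times\mathbb{R},\\
(u,\partial_tu)(\cdot,0)=z. &
\end{array}\right.
\end{equation}
Functions are real-valued, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. The data lie in $\HH=H^1_0\times L^2$ or in $\HH_1=(H^2\cap H^1_0)\times H^1_0$, with the norms
\[
\|(a,b)\|_{\HH}^2=\|\nabla a\|^2+\|b\|^2,\qquad
\|(a,b)\|_{\HH_1}^2=\|\Delta a\|^2+\|\nabla b\|^2 .
\]
Both are conserved by (\ref{wave}). It is classical that $\Omega$ is Lipschitz and that the Dirichlet Laplacian has domain $H^2\cap H^1_0$, on which $\|\Delta a\|$ is equivalent to the $H^2$ norm (see \cite[Chapters 1--3]{G}).

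\medskip

When some rays avoid $\omega$, the energy is in general not bounded by a fixed multiple of the observation (see \cite{BLR}). The substitute is
\begin{equation}\label{obs}
\|z\|_{\HH}^2\leq e^{C\Lambda^{1/\beta}}\,\|\partial_tu\|_{L^2(\omega_T)}^2,
\qquad \Lambda=\frac{\|z\|_{\HH_1}}{\|z\|_{\HH}} .
\end{equation}
Estimates of this type are due to Lebeau \cite{Le} in the analytic setting, and to Robbiano \cite{Ro} for $\beta=1/2$ and large $T$. Phung \cite[Theorem 1.1]{Ph1}, using a transform from \cite{LR}, obtained every $\beta<1$ for large $T$ in the present setting. Laurent and L\'eautaud \cite{LL} reached $\beta=1$, in the optimal time, on smooth compact manifolds. We shall deduce (\ref{obs}) from an estimate on the low frequencies alone. Such estimates also play a central role in \cite{LL}.

\medskip

Let $(e_j)$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta e_j=\mu_j^2e_j$ and $0<\mu_1\leq\mu_2\leq\cdots$. Let $\Pi_\lambda$ be the orthogonal projection of $L^2(\Omega)$ onto the span of the $e_j$ with $\mu_j\leq\lambda$. Acting on each component, it is also an orthogonal projection of $\HH$, and
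\begin{equation}\label{high}
\|(1-\Pi_\lambda)z\|_{\HH}\leq\lambda^{-1}\|z\|_{\HH_1}\qquad\forall\lambda>0 .
\end{equation}

\head{Theorem 1.1}\textit{There are $C_0,T_0>0$, depending only on $(\Omega,\omega)$, such that for all $T\geq T_0$, $\lambda\geq1$ and $z\in\HH$, the solution of (\ref{wave}) satisfies}
\begin{equation}\label{low}
\|\Pi_\lambda z\|_{\HH}\leq e^{C_0\lambda}\|\partial_tu\|_{L^2(\omega_T)}+2e^{-\lambda}\|z\|_{\HH} .
\end{equation}

The complete proof is in the Appendix. It quotes no unique continuation, Carleman or observability result.

\head{Corollary 1.2}\textit{Let $T\geq T_0$ and $\beta\in(0,1]$. There is $C>0$ such that (\ref{obs}) holds for all non-zero $z\in\HH_1$.}

\medskip

Proof .- Take $\lambda=3+4\Lambda$ and add (\ref{high}) to (\ref{low}). Each of the two remainders is at most $\frac14\|z\|_{\HH}$, so $\|z\|_{\HH}\leq2e^{C_0(3+4\Lambda)}\|\partial_tu\|_{L^2(\omega_T)}$. Since $\Lambda\geq\mu_1$, this gives (\ref{obs}).

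\section{The damped wave equation and time reversal}

The control is built from solutions of
\begin{equation}\label{damped}
\left\{
\begin{array}{rl}
\partial_t^2w-\Delta w+1_\omega\partial_tw=0 & \text{in }\Omega\times(0,+\infty),\\
w=0 & \text{on }\partial\Omega\times(0,+\infty).
\end{array}\right.
\end{equation}
Write $U(t)z=(w,\partial_tw)(\cdot,t)$ for the state of the solution with initial data $z\in\HH$. The solution is strong when $z\in\HH_1$. The energy identity reads
\begin{equation}\label{energy}
\|z\|_{\HH}^2-\|U(T)z\|_{\HH}^2=2\|\partial_tw\|_{L^2(\omega_T)}^2\qquad\forall T>0 .
\end{equation}

\subsection{The approximate control}

We recall the construction of \cite[Section 2.2]{Ph1}. Fix $T>0$, an initial state $(v_0,v_1)$ and a target $(v_{0d},v_{1d})$ in $\HH$. With $u$ the solution of (\ref{wave}) issued from $(v_0,v_1)$, put
\[
z_0=(v_{0d},-v_{1d})-(u,-\partial_tu)(\cdot,T),\qquad J(a,b)=(-a,b),\qquad K=JU(T).
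\]
Let $w^{(j)}$ solve (\ref{damped}) with initial data $z_j=K^jz_0$. Thus $w^{(j+1)}$ starts from $(-w^{(j)},\partial_tw^{(j)})(\cdot,T)$. For an integer $N\geq1$, the control is
\begin{equation}\label{control}
f_N(x,t)=-1_\omega\sum_{\ell=0}^N\left[(\partial_tw^{(2\ell+1)})(x,t)+(\partial_tw^{(2\ell)})(x,T-t)\right],
\end{equation}
and the controlled wave $v$ solves
\[
\left\{
\begin{array}{rl}
\partial_t^2v-\Delta v=f_N & \text{in }\Omega\times(0,T),\\
v=0 & \text{on }\partial\Omega\times(0,T),\\
(v,\partial_tv)(\cdot,0)=(v_0,v_1). &
\end{array}\right.
\]
The following theorem contains the main result of \cite{Ph1}.

\head{Theorem 2.1}\textit{Let $T\geq T_0$. There is $C>0$, depending only on $(\Omega,\omega,T)$, such that for all $(v_0,v_1),(v_{0d},v_{1d})\in\HH_1$ and all $N\geq1$,}
\begin{equation}\label{error}
\|(v,\partial_tv)(\cdot,T)-(v_{0d},v_{1d})\|_{\HH}^2\leq\frac{C}{[\ln(1+2N)]^2}\,\|z_0\|_{\HH_1}^2
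\end{equation}
\textit{and}
\begin{equation}\label{cost}
\|f_N\|_{L^\infty(0,T;L^2(\Omega))}\leq2(N+1)\left(\|(v_0,v_1)\|_{\HH}+\|(v_{0d},v_{1d})\|_{\HH}\right).
\end{equation}
\textit{For data that are only in $\HH$, (\ref{cost}) still holds and the left side of (\ref{error}) tends to $0$ as $N\to\infty$.}

\head{Remark}Theorem 2.2 of \cite{Ph1} assumes that $M=\sup_j\|z_j\|_{H^2\times H^1_0}^2$ is finite, and bounds the left side of (\ref{error}) by $CM[\ln(1+2N)]^{-2\beta}$ for $\beta\in(0,1)$. This follows from (\ref{error}), because $\|z_0\|_{\HH_1}^2\leq CM$ and $\ln(1+2N)>1$. The assumption on $M$ can be dropped because $K$ is self-adjoint. Self-adjointness was used by Haine \cite{H} to prove convergence of back and forth observers without exact observability. The spectral bound (\ref{spectral}) below is the one familiar from the Landweber iteration. Step 1 and the comparison of the two equations in Step 3 are as in \cite{Ph1}.

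\subsection{Proof}

Step 1 .- \emph{The error is $JK^{2N+2}z_0$.} The function $w^{(2\ell+1)}(\cdot,t)+w^{(2\ell)}(\cdot,T-t)$ solves the wave equation whose source is the $\ell$-th term of (\ref{control}). Since $U(T)z_j=Jz_{j+1}$, its state is $z_{2\ell+1}-z_{2\ell+1}=0$ at $t=0$, and $Jz_{2\ell+2}-Jz_{2\ell}$ at $t=T$. Hence $v$ is the sum of $u$ and of these functions, and
\[
(v,\partial_tv)(\cdot,T)=(u,\partial_tu)(\cdot,T)-Jz_0+Jz_{2N+2}=(v_{0d},v_{1d})+JK^{2N+2}z_0 .
\]
The map $J$ is an isometry, and $U(t)$ is a contraction by (\ref{energy}). So each of the $2N+2$ velocities in (\ref{control}) has $L^2(\Omega)$ norm at most $\|z_0\|_{\HH}$, which gives (\ref{cost}).

\bigskip

Step 2 .- \emph{The contraction $K$ is self-adjoint on $\HH$.} Let $w,\tilde w$ solve (\ref{damped}) with data $z,\tilde z\in\HH_1$, and consider
\[
Q(t)=\langle\partial_tw(t),(\partial_t\tilde w)(T-t)\rangle-\langle\nabla w(t),\nabla\tilde w(T-t)\rangle .
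\]
In $Q'(t)$ the two damping terms cancel each other, and the other terms cancel by Green's formula. Therefore $\langle Kz,\tilde z\rangle_{\HH}=Q(T)=Q(0)=\langle z,K\tilde z\rangle_{\HH}$, and $K=K^*$ by density. For $k\geq1$ we have $x^{2k}(1-x^2)\leq1/k$ on $[-1,1]$, so the spectral theorem yields
\begin{equation}\label{spectral}
\|K^kz\|_{\HH}^2-\|K^{k+1}z\|_{\HH}^2\leq\frac1k\|z\|_{\HH}^2\qquad\forall z\in\HH .
\end{equation}

\medskip

Step 3 .- \emph{Decay of $K^k$.} Let $z\in\HH$. In this step $u$ and $w$ denote the solutions of (\ref{wave}) and (\ref{damped}) with the same data $K^kz$. Their difference solves the wave equation with zero data and source $1_\omega\partial_tw$. Hence $\|\partial_t(u-w)(t)\|\leq\sqrt T\,\|\partial_tw\|_{L^2(\omega_T)}$ on $[0,T]$. By (\ref{energy}) and (\ref{spectral}),
\begin{equation}\label{small}
\|\partial_tu\|_{L^2(\omega_T)}\leq(1+T)\|\partial_tw\|_{L^2(\omega_T)}\leq\frac{1+T}{\sqrt k}\|z\|_{\HH} .
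\end{equation}
Choose $\lambda=\frac{\ln k}{2C_0+2}$ with $k\geq2$, so that $e^{C_0\lambda}/\sqrt k=e^{-\lambda}$. Then the operator norm of $\Pi_\lambda K^k$ is at most $(3+T)e^{-\lambda}$. This follows from (\ref{low}) and (\ref{small}) if $\lambda\geq1$, and is trivial otherwise. The adjoint $K^k\Pi_\lambda$ has the same norm, whence
\[
\|K^kz_0\|_{\HH}\leq(3+T)e^{-\lambda}\|z_0\|_{\HH}+\|(1-\Pi_\lambda)z_0\|_{\HH} .
\]
The right side tends to $0$ as $k\to\infty$. If $z_0\in\HH_1$, it is at most $C\lambda^{-1}\|z_0\|_{\HH_1}$ by (\ref{high}). Taking $k=2N+2$ proves Theorem 2.1.

\head{Remark}Inequality (\ref{small}) holds for every $T>0$. It therefore also gives the bound of \cite{Ph1} for any pair $(T,\beta)$ for which (\ref{obs}) is valid, even if $T<T_0$. Indeed, suppose $M<\infty$ and $z_k\neq0$, and set $Y=\sqrt M/\|z_k\|_{\HH}$, which is bounded below by a positive constant. Then (\ref{obs}) for $z_k$ and (\ref{small}) give $k\leq CY^2e^{CY^{1/\beta}}$, so $\ln k\leq CY^{1/\beta}$.

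\section{Conclusion}

The proof in \cite{Ph1} uses three-ball inequalities in the interior and at the boundary, chains of balls, an inhomogeneous elliptic problem in one more variable, and a Fourier--Bros--Iagolnitzer transform with a cut-off in time. All of these are replaced here by the three short lemmas of the Appendix and a real Gaussian average. The proof in \cite{LL} is much longer, as it propagates local estimates through a foliation. It yields the optimal time, which ours does not. The polynomial estimates also discussed in \cite{Ph1} are a separate topic and are not considered here.

\section{Appendix}

We prove Theorem 1.1. A Gaussian average in time turns a wave into a solution of the heat equation. This is Kannai's formula \cite{K}, whose use in control theory was developed by Miller \cite{M}. Gaussian averaging also underlies \cite{Ro}, and on waves the operator $e^{\tau\varphi}e^{s\Delta}$ used below acts like the weight of Tataru \cite{T}. We are thus led to bound a heat solution from below on $\omega$.

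Known bounds of this kind could be used, but they require longer proofs. The global Carleman estimate of Fursikov and Imanuvilov \cite{FI} has a weight which is singular in time. The logarithmic convexity method of Bardos and Phung \cite{BP}, \cite{Ph2}, which is the closest to ours, gives a bound at a prescribed time. It uses time-dependent weights and a system of differential inequalities. In a general domain it also needs cut-offs and chains of balls \cite{Ph2}, or a family of Morse functions (see \cite{BuP} for the Neumann problem).

The simplification comes from the fact that waves only require a bound at \emph{some} time $s$ of order $1/\lambda$. One weight, independent of time, is then enough, and $s$ is found by the second derivative test. The weight in Lemma A is that of \cite{FI}. The computation in Lemma B is the usual Carleman commutator, whose link with logarithmic convexity appears in \cite{EKPV} and \cite{Ph2}. We give both in full.

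\subsection{The weight}

Denote by $\nu$ the outward unit normal, defined almost everywhere on $\partial\Omega$.

\head{Lemma A}\textit{There are $\varphi,m\in C^\infty(\mathbb{R}^n)$ such that $\partial_\nu\varphi\leq0$ on $\partial\Omega$,}
\[
0<\varphi\leq1\quad\textit{and}\quad2\nabla^2\varphi+mI\geq0\quad\textit{on }\overline\Omega,
\]
\[
p:=2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-m|\nabla\varphi|^2>0\quad\textit{on }\overline\Omega\setminus\omega .
\]

Proof .- We first find $\psi\in C^\infty(\mathbb{R}^n)$ with $\partial_\nu\psi\leq0$ on $\partial\Omega$ and $\nabla\psi\neq0$ on $\overline\Omega\setminus\omega$. If $\Omega$ is convex, in particular if $n=1$, take $\psi=-|x-x_0|^2$ with $x_0\in\omega$.

Otherwise, mollifying the signed distance to $\partial\Omega$ gives a smooth $\psi_0$ with $\partial_\nu\psi_0<0$. By Sard's theorem, $\nabla\psi_0$ has arbitrarily small regular values $a$. For such $a$, the function $\psi_1=\psi_0-a\cdot x$ still has $\partial_\nu\psi_1<0$. Its critical points in $\overline\Omega$ are non-degenerate, hence finitely many, and they lie in $\Omega$. Now the compactly supported diffeomorphisms of a connected open set act transitively on it, since their orbits are open. Moreover $\Omega$ minus a finite set is connected, as $n\geq2$. So we can move the critical points into $\omega$ one at a time, each time fixing the others. If $\Theta$ is the resulting diffeomorphism, take $\psi=\psi_1\circ\Theta^{-1}$.

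Subtract a constant so that $\psi\leq0$ on $\overline\Omega$, and pick $b>0$ with $\nabla^2\psi\geq-bI$ there. For $\kappa>0$, put $\varphi=e^{\kappa\psi}$ and $m=2b\kappa\varphi$. Then, on $\overline\Omega$,
\[
2\nabla^2\varphi+mI\geq2\kappa^2\varphi\,\nabla\psi\otimes\nabla\psi\geq0,
\qquad
p\geq2\kappa\varphi|\nabla\varphi|^2\left(\kappa|\nabla\psi|^2-2b\right).
\]
Since $\overline\Omega\setminus\omega$ is compact, it suffices to take $\kappa$ large.

\subsection{Logarithmic convexity for the heat equation}

Let $e^{s\Delta}$ be the Dirichlet heat semigroup. For $\tau\geq1$, a non-zero $g\in L^2(\Omega)$ and $s>0$, set
\[
y(s)=e^{\tau\varphi}e^{s\Delta}g,\qquad h(s)=\ln\|y(s)\| .
\]
By the eigenfunction expansion, $y$ is smooth with values in $(H^2\cap H^1_0)\setminus\{0\}$.

\head{Lemma B}\textit{There are $c_1,C_1>0$, depending only on $(\Omega,\omega)$, such that}
\begin{equation}\tag{B.1}\label{B1}
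C_1\frac{\|y\|_{L^2(\omega)}^2}{\|y\|^2}\geq c_1-\frac{h''}{\tau^3}-C_1\frac{|h'|}{\tau^2}-\frac{C_1}{\tau} .
\end{equation}

Proof .- We have $y'=Sy+\tau Ay$, where
\[
S=\Delta+\tau^2|\nabla\varphi|^2,\qquad A=-2\nabla\varphi\cdot\nabla-\Delta\varphi
\]
are respectively symmetric and antisymmetric on $H^2\cap H^1_0$. Hence $h'=\langle Sy,y\rangle/\|y\|^2$, and $r=Sy-h'y$ is orthogonal to $y$. Differentiating once more and completing the square, we get
\begin{equation}\tag{B.2}\label{B2}
\tfrac12\|y\|^2h''=\langle r,y'\rangle=\|r\|^2+\tau\langle r,Ay\rangle
\geq\tau\langle r,Ay-my\rangle-\tfrac14\tau^2\|my\|^2 .
\end{equation}
Write $r=\Delta y+Vy$ with $V=\tau^2|\nabla\varphi|^2-h'$, and $Ay-my=-2\nabla\varphi\cdot\nabla y-qy$ with $q=\Delta\varphi+m$. Integrations by parts give
\begin{align*}
\langle\Delta y,-2\nabla\varphi\cdot\nabla y\rangle
&=\int_\Omega\left(2\nabla^2\varphi(\nabla y,\nabla y)-\Delta\varphi|\nabla y|^2\right)-\int_{\partial\Omega}\partial_\nu\varphi\,|\partial_\nu y|^2,\\
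\langle\Delta y,-qy\rangle
&=\int_\Omega\left(q|\nabla y|^2-\tfrac12(\Delta q)y^2\right),\\
\langle Vy,Ay-my\rangle
&=\int_\Omega(\nabla V\cdot\nabla\varphi-mV)y^2=\int_\Omega(\tau^2p+mh')y^2 .
\end{align*}
The first line is Rellich's identity. It is the divergence theorem for the $W^{1,1}$ field $2(\nabla\varphi\cdot\nabla y)\nabla y-|\nabla y|^2\nabla\varphi$ on the Lipschitz domain $\Omega$, together with $\nabla y=(\partial_\nu y)\nu$ on $\partial\Omega$.

Add the three lines. By Lemma A, the boundary term is non-negative, and so is the sum $2\nabla^2\varphi(\nabla y,\nabla y)+m|\nabla y|^2$ of the gradient terms. Thus (\ref{B2}) becomes
\[
\tfrac12\|y\|^2h''\geq\int_\Omega\left(\tau^3p+\tau mh'-\tfrac12\tau\Delta q-\tfrac14\tau^2m^2\right)y^2 .
\]
By Lemma A and compactness, $p\geq c-C1_\omega$ on $\Omega$ for some $c,C>0$. The functions $m$ and $\Delta q$ are bounded on $\Omega$. Dividing by $\tau^3\|y\|^2$ gives (\ref{B1}).

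\head{Lemma C}\textit{There is $C_2>0$, depending only on $(\Omega,\omega)$, with the following property. If $\lambda\geq1$, $\|g\|\leq1$ and $\|\Pi_\lambda g\|\geq e^{-\lambda}$, then}
\[
\|e^{s\Delta}g\|_{L^2(\omega)}\geq e^{-C_2\lambda}\qquad\textit{for some }s\in[1/\lambda,3/\lambda].
\]

Proof .- Fix $L\geq4$ with $6/L^2+7C_1/L\leq c_1/2$, and take $\tau=L\lambda$. On $[1/\lambda,3/\lambda]$ we have
\[
1\geq\|e^{s\Delta}g\|\geq e^{-s\lambda^2}\|\Pi_\lambda g\|\geq e^{-4\lambda},
\]
and so $|h|\leq\tau$, because $0<\varphi\leq1$. The function
\[
h(s)-3\tau(\lambda s-2)^2
\]
is therefore at least $-\tau$ at the midpoint of this interval and at most $-2\tau$ at its ends. It has an interior maximum, at a point $s$ where
\[
|h'(s)|\leq6\tau\lambda=\frac{6\tau^2}{L},\qquad h''(s)\leq6\tau\lambda^2=\frac{6\tau^3}{L^2} .
\]
At this point the right side of (\ref{B1}) is at least $c_1/2$. As $\|y(s)\|\geq e^{-\tau}$, we obtain
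\[
\|e^{s\Delta}g\|_{L^2(\omega)}\geq e^{-\tau}\|y(s)\|_{L^2(\omega)}\geq\sqrt{\frac{c_1}{2C_1}}\;e^{-2L\lambda},
\]
and the lemma follows since $\lambda\geq1$.

\subsection{Return to the wave equation}

Proof of Theorem 1.1 .- Set
\[
R=\sqrt{12(C_2+1)},\qquad T_0=2R+\frac2{\mu_1},\qquad C_0=C_2+2 .
\]
By homogeneity we may take $\|z\|_{\HH}=1$. We may also assume $\|\Pi_\lambda z\|_{\HH}\geq2e^{-\lambda}$, since (\ref{low}) is trivial otherwise. It is then enough to show that $\|\partial_tu\|_{L^2(\omega_T)}\geq e^{-C_0\lambda}$. Expand
\[
\partial_tu(t)=\sum_j\rho_j\cos(\mu_jt+\theta_j)\,e_j,\qquad
\sum_j\rho_j^2=1,\qquad\sum_{\mu_j\leq\lambda}\rho_j^2=\|\Pi_\lambda z\|_{\HH}^2 .
\]
The mean of $\cos^2(\mu_jt+\theta_j)$ over $[R,R+2/\mu_1]$ is at least $\frac12-\frac{\mu_1}{4\mu_j}\geq\frac14$. So there is $t_0$ in this interval such that $g=\partial_tu(t_0)$ satisfies $\|\Pi_\lambda g\|\geq e^{-\lambda}$. Also $\|g\|\leq1$. Let $s$ be given by Lemma C.

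The Gaussian $G(t)=(4\pi s)^{-1/2}e^{-t^2/(4s)}$ has Fourier transform $e^{-s\mu^2}$. Mode by mode, this gives Kannai's formula
\[
e^{s\Delta}g=\int_{\mathbb{R}}G(t)\,\partial_tu(t_0+t)\,dt .
\]
Since $1/\lambda\leq s\leq3/\lambda$,
\[
\|G\|_{L^2(\mathbb{R})}=(8\pi s)^{-1/4}\leq e^{\lambda},\qquad
\int_{|t|>R}G(t)\,dt\leq e^{-R^2/(4s)}\leq e^{-(C_2+1)\lambda} .
\]
For $|t|<R$ we have $t_0+t\in(0,T)$, and we use the Cauchy--Schwarz inequality. For $|t|>R$ we use $\|\partial_tu(t_0+t)\|\leq1$. This yields
\[
e^{-C_2\lambda}\leq\|e^{s\Delta}g\|_{L^2(\omega)}\leq e^{\lambda}\|\partial_tu\|_{L^2(\omega_T)}+e^{-(C_2+1)\lambda} .
\]
As $1-e^{-\lambda}\geq e^{-\lambda}$, we conclude that $\|\partial_tu\|_{L^2(\omega_T)}\geq e^{-(C_2+2)\lambda}$. Theorem 1.1 is proved.

\begin{thebibliography}{EKPV}

\bibitem[BLR]{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.

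\bibitem[BP]{BP} C. Bardos and K. D. Phung, Observation estimate for kinetic transport equations by diffusion approximation, C. R. Math. Acad. Sci. Paris 355 (2017), 640--664.

\bibitem[BuP]{BuP} R. Buffe and K. D. Phung, Observation estimate for the heat equations with Neumann boundary condition via logarithmic convexity, arXiv:2105.12977.

\bibitem[EKPV]{EKPV} L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, Hardy's uncertainty principle, convexity and Schr\"odinger evolutions, J. Eur. Math. Soc. 10 (2008), 883--907.

\bibitem[FI]{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem[G]{G} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

\bibitem[H]{H} G. Haine, Recovering the observable part of the initial data of an infinite-dimensional linear system with skew-adjoint generator, Math. Control Signals Systems 26 (2014), 435--462.

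\bibitem[K]{K} Y. Kannai, Off diagonal short time asymptotics for fundamental solutions of diffusion equations, Comm. Partial Differential Equations 2 (1977), 781--830.

\bibitem[LL]{LL} C. Laurent and M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, J. Eur. Math. Soc. 21 (2019), 957--1069; arXiv:1506.04254.

\bibitem[Le]{Le} G. Lebeau, Contr\^ole analytique I: estimations a priori, Duke Math. J. 68 (1992), 1--30.

\bibitem[LR]{LR} G. Lebeau and L. Robbiano, Stabilisation de l'\'equation des ondes par le bord, Duke Math. J. 86 (1997), 465--491.

\bibitem[M]{M} L. Miller, The control transmutation method and the cost of fast controls, SIAM J. Control Optim. 45 (2006), 762--772.

\bibitem[Ph1]{Ph1} K. D. Phung, Waves, damped wave and observation, arXiv:0912.2202.

\bibitem[Ph2]{Ph2} K. D. Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, arXiv:1802.05949.

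\bibitem[Ro]{Ro} L. Robbiano, Fonction de co\^ut et contr\^ole des solutions des \'equations hyperboliques, Asymptotic Anal. 10 (1995), 95--115.

\bibitem[T]{T} D. Tataru, Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem, Comm. Partial Differential Equations 20 (1995), 855--884.

\end{thebibliography}

\end{document}
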